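# How Robust Can Robust Subsampling Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the breakdown point that the robust subsampling of Camponovo, Scaillet and Trojani (2012) can reach through the choice of the estimating function. The setting is Gaussian linear regression with $d\ge4$ regressors, known design covariance and error scale, large samples, and outliers at arbitrary positions. We allow every smooth, orthogonally equivariant estimating function whose score has the sign of the residual, whether monotone or redescending, and every rule for selecting a root. Over this class, the largest contamination under which both the estimate and its robust subsampling quantile stay bounded is $(1+o(1))\sqrt{2/(\pi d)}$ as $d\to\infty$. This is the classical limit for monotone M-estimators. Redescending scores remove that limit for point estimation, but they do not remove it for robust subsampling. The proof constructs, for any score whose roots stay bounded, a contamination under which the estimating equation has a single root and a singular Jacobian. With an S-estimate of scale, the upper bound holds up to a factor of two.

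**Keywords:** Subsampling, breakdown point, redescending M-estimators, variance breakdown.

**JEL:** C12, C13, C15. **MSC:** Primary 62F35; Secondary 62F40, 62J05.

## 1 Introduction

Resampling quantiles can be less resistant to outliers than the statistic being resampled. Singh (1998) showed this for the bootstrap. Camponovo, Scaillet and Trojani (2012), henceforth CST, showed it for the subsampling of Politis and Romano (1994). The usual remedy is to solve the estimating equation once, resample the estimating function, and multiply by the inverse Jacobian from the full sample. This idea underlies the robust bootstrap of Salibian-Barrera and Zamar (2002), the fast subsampling of Hong and Scaillet (2006), and the robust subsampling of CST.

In their Section 2.3, CST observe that the resulting quantile inherits the breakdown point of the estimator under two conditions. The estimating function must be bounded, and the inverse Jacobian must not break down before the estimator does. The first condition is easy to meet by design. We ask how large a breakdown point is compatible with the second.

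For monotone scores, the limit is set by the estimator. Maronna, Bustos and Yohai (1979) showed that generalized M-estimators of regression lose robustness as the dimension $d$ grows. At a spherical design with known covariance, their best breakdown point is about $\sqrt{2/(\pi d)}$; see also Martin, Yohai and Zamar (1989). Redescending scores overcome this limit and reach $1/2$ in every dimension (Yohai, 1987; He, Simpson and Wang, 2000).

Less is known about their Jacobians. Huber (1981) warns that a steeply descending score can inflate the asymptotic variance. Simpson, Ruppert and Carroll (1992) and Simpson and Yohai (1998) study the stability of the Hessian for one-step estimators, and the latter find that the Schweppe form is vulnerable. Donoho and Montanari (2015) study variance breakdown of Huber's regression estimator when $d$ is proportional to the sample size. Ke and Avella Medina (2026) quantify the sensitivity of standard errors in location models. We know of no earlier bound that applies to all redescending regression scores at once.

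An example shows the mechanism. Take standard normal regressors and errors, and the estimating function $\psi(r)x/\|x\|$. Let $\psi$ be Tukey's biweight with constant $4.685$, normalized so that $\psi'(0)=1$. The mean of $\psi'$ is about $0.76$ and its minimum is $-0.8$. Put a fraction $\varepsilon$ of outliers on the first coordinate axis, at the ordinary distance $\lambda=E\|X\|$ from the origin. Split their residuals equally between the two minimizers of $\psi'$. The true parameter remains a root, but the first diagonal entry of the negative Jacobian becomes
$$\lambda\{0.76(1-\varepsilon)/d-0.8\,\varepsilon\}.$$
For $d=20$, this vanishes at $\varepsilon\approx4.5\%$. The example leaves two ways out. A score that descends more slowly is less exposed, and the equation may have another root with a regular Jacobian. We show that, to first order in $d$, neither takes us past the monotone limit.

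The paper proceeds as follows. Section 2 introduces the Gaussian model and the class of smooth equivariant scores to which all results refer. Section 2.1 shows that a contamination of size $(1+O(d^{-1/2}))\sqrt{2/(\pi d)}$ either drives all roots to infinity or produces a unique root with singular Jacobian. Section 2.2 converts this into samples of fixed size on which the robust subsampling quantile is arbitrarily large. Section 2.3 shows that the constant $\sqrt{2/\pi}$ is sharp, and Section 2.4 allows an estimated scale. Section 3 compares the bound with classical subsampling, and Section 4 concludes. Proofs are in the Appendix.

## 2 The Maximal Breakdown Point of Robust Subsampling

Fix $d\ge4$. Let $(X_i,Y_i)$, $i=1,\dots,n$, be iid with distribution $H$ given by
$$Y=X'\beta_\star+U,\qquad X\sim N(0,I_d),\qquad U\sim N(0,1),\tag{1}$$
where $X$ and $U$ are independent. An M-estimate $\hat\beta_n$ is a root of
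$$\sum_{i=1}^n f(x_i,y_i;\beta)=0,\qquad f(x,y;\beta)=\eta(\|x\|,\,y-x'\beta)\,\frac{x}{\|x\|},\tag{2}$$
with $f=0$ at $x=0$. The score $\eta$ is measurable and satisfies the following assumptions.

**(A1)** For each $\lambda>0$, the function $\eta(\lambda,\cdot)$ is odd, continuously differentiable, and nonnegative on $[0,\infty)$. It is not identically zero for a set of $\lambda$ of positive Lebesgue measure.

**(A2)** $|\eta(\lambda,r)|+|\partial_r\eta(\lambda,r)|\le C(1+\lambda)^C$ for some constant $C$.

Every function of $x$ and the residual that is orthogonally equivariant in $x$ has the form (2). The class includes smooth Mallows and Schweppe scores as well as the unweighted biweight. A score may rise and fall any number of times, at any speed. It may also depend on $d$.

Let $e_1$ be the first unit vector, and put
$$J_n=-\frac1n\sum_{i=1}^n\partial_\beta f(x_i,y_i;\hat\beta_n).$$
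The robust subsampling statistic for the first coefficient, from equation (10) of CST, is
$$T^*_{n,m}=\frac1{\sqrt m}\sum_{i\in\mathcal S}e_1'J_n^{-1}f(x_i,y_i;\hat\beta_n).\tag{3}$$
Here $\mathcal S$ is a uniformly drawn subset of $\{1,\dots,n\}$ of size $m$. We write $Q_{t,n,m}$ for the $t$-quantile of (3), with $t\in(1/2,1)$ fixed.

Let $B_R$ be the closed ball of radius $R$ around $\beta_\star$. Let $\mathcal Z_n(\varepsilon)$ be the set of samples obtained by replacing at most $\varepsilon n$ observations by arbitrary values.

**Definition 1** *Fix a score, a rule for selecting a root, and block sizes with $m\to\infty$ and $n-m\to\infty$. The procedure resists $\varepsilon$ if, for some $R<\infty$, the following holds with probability tending to one. On every sample in $\mathcal Z_n(\varepsilon)$, the estimate and the quantile are defined and $\hat\beta_n\in B_R$. Moreover, $\sup_{\mathcal Z_n(\varepsilon)}|Q_{t,n,m}|<\infty$. The breakdown point is the supremum of the fractions $\varepsilon$ that the procedure resists.*

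The radius $R$ does not depend on $n$, so the asymptotic bias must be bounded. The bound on the quantile may depend on $n$ and on the clean sample.

As in Donoho and Huber (1983), outliers may lie anywhere. This differs from Definition 1 of CST, in which they tend to infinity. The distinction matters here, because the outliers that we use against the Jacobian lie at finite positions.

By regression equivariance, we take $\beta_\star=0$. Our bounds involve the constants
$$\gamma_d=E\frac{|e_1'X|}{\|X\|}=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)},\qquad \kappa_d=\frac{2.1}{\sqrt{d-3}},\qquad \bar b_d=\frac{\gamma_de^{2\kappa_d}}{1+\gamma_de^{2\kappa_d}}.\tag{4}$$

### 2.1 Singular Roots under Contamination

Put $\Lambda=\|X\|$. For $a>0$, let $G_a$ be the distribution of $(\Lambda e_1,\,U+a\Lambda)$. Such an outlier follows the regression with coefficient $ae_1$. Its norm has the same distribution as that of a clean regressor, so leverage weights cannot single it out. For $\theta>0$, let
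$$H_{a,\theta}=(1-\varepsilon_\theta)H+\varepsilon_\theta G_a,\qquad \varepsilon_\theta=\frac{\gamma_d\theta}{1+\gamma_d\theta}.$$
The estimating equation under $H_{a,\theta}$ is governed by two scalar functions:
$$g(s)=E\,\eta(\Lambda,U+\Lambda s),\qquad h(z)=\int_0^1g(zw)\,\nu(w)\,dw.\tag{5}$$
Here $\nu(w)=(d-1)w(1-w^2)^{(d-3)/2}$ is a probability density on $[0,1]$.

**Lemma 2** *Let (A1)–(A2) hold.*

1. *The functions $g$ and $h$ are odd, bounded, real analytic, and positive on $(0,\infty)$. Both have a positive derivative at zero.*

2. *We have $-E_{H_{a,\theta}}f(X,Y;\beta)=(1-\varepsilon_\theta)\gamma_d\,\Psi_{a,\theta}(\beta)$, where*
$$\Psi_{a,\theta}(\beta)=h(\|\beta\|)\frac{\beta}{\|\beta\|}-\theta\,g(a-\beta_1)\,e_1,\tag{6}$$
*and the first term is zero at $\beta=0$. The zeros of $\Psi_{a,\theta}$ are the points $ze_1$ such that $z$ is a zero of*
$$p_{a,\theta}(z)=h(z)-\theta g(a-z).$$
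*This function is negative for $z\le0$ and positive for $z\ge a$.*

3. *Let $c,\alpha>0$. Suppose that $g'(r)>0$ whenever $0\le r<\alpha$ and $g(r)\ge c$. Then every $z>0$ with $h(z)\ge c$ satisfies*
$$h'(z)>-\kappa_d\,h(z)/\alpha.$$
*If also $z\le\alpha$, then $h'(z)>0$.*

Statement 3 is what makes our bound uniform over scores. A score may postpone its descent to a large distance $\alpha$. The restoring force $h$ of the clean data then falls by at most a factor $e^{\kappa_d}$ over a distance $\alpha$, as long as it stays above $c$. This factor does not depend on $\alpha$.

**Theorem 3** *Let (A1)–(A2) hold, and put $\Theta=e^{2\kappa_d}$. At least one of the following statements is true.*

(a) *For every $R$, there is an $a>0$ such that $\Psi_{a,\Theta}$ has no zero in $B_R$.*

(b) *There are $a_0>0$ and $\theta_0\in(0,\Theta]$ such that $\Psi_{a_0,\theta_0}$ has exactly one zero $z_0e_1$ in $\mathbb R^d$, and $p'_{a_0,\theta_0}(z_0)=0$.*

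In both cases, the contamination fraction is at most $\bar b_d$. In case (b), the root is unique in the whole space, so no selection rule can avoid it. The next corollary shows that the singularity reflects a real loss of precision.

**Corollary 4** *In case (b), there is an odd integer $j\ge3$ with the following property. Under iid sampling from $H_{a_0,\theta_0}$, let $\hat\beta_n$ be any sequence of roots converging in probability to $z_0e_1$. Then $n^{1/(2j)}(e_1'\hat\beta_n-z_0)$ has a nondegenerate limit distribution.*

The rate is therefore $n^{-1/6}$ or slower. A similar effect of a vanishing Hessian is called smeariness in the study of Fréchet means (Eltzner and Huckemann, 2019).

### 2.2 An Upper Bound for All Scores

A singular population Jacobian only makes the sample Jacobian nearly singular. To obtain breakdown at a fixed sample size, we use a small additional group of outliers to tune the sample Jacobian while keeping the root unique.

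**Theorem 5** *In model (1) with $d\ge4$, let (A1)–(A2) hold. Fix $\varepsilon\in(\bar b_d,1)$, $R<\infty$ and $t\in(1/2,1)$. There is an integer $m_0$ such that the following holds with probability tending to one.*

*For every $K<\infty$, there is a sample in $\mathcal Z_n(\varepsilon)$ on which (2) has at most one root in $B_R$. If it has one, then $J_n$ is positive definite at that root, $e_1'J_n^{-1}e_1>K$, and*
$$Q_{t,n,m}>K\qquad\text{for all } m_0\le m\le n-m_0.$$

*In particular, the breakdown point is at most $\bar b_d$ for every score and every rule for selecting a root.*

One corrupted sample defeats all block sizes in this range. Choosing among them by the minimum volatility or calibration methods of Romano and Wolf (2001) therefore cannot help.

### 2.3 Sharpness of the Bound

The bound is attained to first order by a smooth version of the minimax bias generalized M-estimator of Martin, Yohai and Zamar (1989). The argument is the classical one for monotone scores, adapted to replacement contamination.

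**Theorem 6** *In model (1), robust subsampling with $\eta(\lambda,r)=\tanh r$ has breakdown point at least*
$$\underline b_d=\gamma_d\,\frac{1-d^{-1/2}}{1+\sqrt{\log d/(d-1)}}.$$

**Corollary 7** *Let $b_d^*$ be the supremum of the breakdown point in Definition 1 over all scores satisfying (A1)–(A2) and all rules for selecting a root. Then $\underline b_d\le b^*_d\le\bar b_d$. As $d\to\infty$,*
$$b_d^*=\sqrt{\frac{2}{\pi d}}\left(1+O\Big(\sqrt{\tfrac{\log d}{d}}\Big)\right).$$

### 2.4 Estimated Scale

MM-estimators standardize the residuals by an S-estimate of scale. Let $\rho_0$ be even and continuous, with $\rho_0(0)=0$, $\sup\rho_0=1$ and $E\rho_0(U)=1/2$. On $[0,\infty)$, let it be nondecreasing, and strictly increasing as long as it is below one. Define $\hat\sigma_n(\beta)$ by
$$\frac1n\sum_{i=1}^n\rho_0\Big(\frac{y_i-x_i'\beta}{\hat\sigma_n(\beta)}\Big)=\frac12.$$
Let $\tilde\beta_n$ minimize $\hat\sigma_n(\beta)$, and let $\hat\sigma_n$ be the minimum.

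We now divide the residuals in (2) by $\hat\sigma_n$, and compute $J_n$ with the scale held fixed. Linearizing the joint equations adds a correction for the scale. In (3), the term $f(x_i,y_i;\hat\beta_n)$ becomes
$$f(x_i,y_i;\hat\beta_n)-v_n\chi_i,\qquad \chi_i=\rho_0\Big(\frac{y_i-x_i'\tilde\beta_n}{\hat\sigma_n}\Big)-\frac12,\tag{7}$$
where the vector $v_n$ depends on the sample.

**Corollary 8** *Let (A1)–(A2) hold, and let $2\bar b_d<\varepsilon<1/2$. For any choice of $v_n$, there are corrupted samples with the properties stated in Theorem 5 for the procedure (7).*

For an unweighted score, $J_n$ is proportional to the matrix that CST invert in their correction factor (17). Its inverse is therefore unbounded at these contamination levels whenever the MM-estimate stays in a fixed ball.

## 3 Comparison with Classical Subsampling

Table 1 evaluates the bounds of Corollary 7.

| $d$ | $\underline b_d$ | $\sqrt{2/(\pi d)}$ | $\bar b_d$ |
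|---|---|---|---|
| 20 | .100 | .178 | .334 |
| 50 | .075 | .113 | .174 |
| 100 | .059 | .080 | .110 |
| 500 | .030 | .036 | .042 |

Table 1: **Bounds on the maximal breakdown point of robust subsampling.** Lower bounds are rounded down and upper bounds are rounded up.

Classical subsampling recomputes the estimate on each block. It uses the quantile of $\sqrt m\,e_1'(\hat\beta^*_m-\hat\beta_n)$, to which Definition 1 applies equally. The next statement is in the spirit of Corollary 4 of CST. We include it so that both methods are compared under one definition.

**Proposition 9** *In model (1), for every $\varepsilon<1/2$, there is a bounded score satisfying (A1)–(A2) such that classical subsampling of the global minimizer of the associated loss resists $\varepsilon$.*

With many regressors and large blocks, the ranking of the two methods by breakdown point is thus reversed. For $d=100$, classical subsampling can resist 49% contamination. Robust subsampling cannot resist 11% with any score in our class. This comparison concerns finite quantiles only, and says nothing about coverage.

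## 4 Concluding Remarks

In Gaussian regression with known design covariance and scale, smooth equivariant redescending scores give robust subsampling no first-order gain in breakdown point over monotone scores. Above $\bar b_d$, a score that keeps the estimate bounded cannot also keep the inverse Jacobian bounded.

Our results concern exact roots of (2). They do not cover one-step estimators, or weights based on an estimated design covariance. We have not determined $b_d^*$ exactly for fixed $d$, and our upper bound is informative only from about $d=12$. We also do not know whether the factor of two in Corollary 8 is necessary.

## Appendix: Proofs

We write $\gamma=\gamma_d$ and $\kappa=\kappa_d$. The standard normal density is $\varphi$.

**Proof of Lemma 2.** *Statement 1.* Since $\eta$ is odd in $r$,
$$g(s)=E\int_{\mathbb R}\eta(\Lambda,r)\varphi(r-\Lambda s)\,dr=E\int_0^\infty\eta(\Lambda,r)\{\varphi(r-\Lambda s)-\varphi(r+\Lambda s)\}\,dr.$$
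The first inner integral is an entire function of $s$. For $|\operatorname{Im}s|\le1/2$, its modulus is at most $C(1+\Lambda)^Ce^{\Lambda^2/8}$, which is integrable. Hence $g$ is bounded and holomorphic in this strip, and so is $h$.

The second expression shows that $g$ is odd and positive on $(0,\infty)$. It also gives
$$g'(0)=2E\Big[\Lambda\int_0^\infty\eta(\Lambda,r)\,r\varphi(r)\,dr\Big]>0.$$
These properties pass to $h$ by (5).

*Statement 2.* The direction $\omega=X/\Lambda$ is uniform on the sphere and independent of $(\Lambda,U)$. Therefore
$$-E_Hf=E[\omega\,g(\omega'\beta)]=E[Wg(\|\beta\|W)]\,\frac{\beta}{\|\beta\|},\qquad W=|\omega_1|.$$
The density of $W$ is proportional to $(1-w^2)^{(d-3)/2}$, and $EW=\gamma$. Thus $E[Wg(zW)]=\gamma h(z)$. Since $E_{G_a}f=g(a-\beta_1)e_1$, we obtain (6). The remaining claims follow from the signs of $g$ and $h$.

*Statement 3.* We use a standard single-crossing argument. Put $V(w)=(d-3)w^2/(1-w^2)$. This function is increasing, and $(w\nu)'=(2-V)\nu$. Since $w\nu(w)$ vanishes at both endpoints, $\int_0^1V\nu=2$. More generally,
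$$\bar V(w):=\int_w^1V\nu=\{2+(d-3)w^2\}(1-w^2)^{(d-3)/2}.$$
With $s=w\sqrt{d-3}$, we get
$$w\bar V(w)\le\frac{s(2+s^2)e^{-s^2/2}}{\sqrt{d-3}}\le\frac{4\sqrt2/e}{\sqrt{d-3}}<\kappa.\tag{8}$$

Let $w_1=\min(1,\alpha/z)$. By hypothesis, once $g$ reaches the level $h(z)\ge c$ in $[0,\alpha)$, it keeps increasing up to $\alpha$. So there is $w_0\in(0,w_1]$ such that $g(zw)<h(z)$ for $w<w_0$, and $g(zw)>h(z)$ for $w_0<w<w_1$. We have $w_0<1$, because $h(z)$ is the $\nu$-average of $g(zw)$.

Integration by parts gives
$$zh'(z)=\int_0^1g(zw)\{V(w)-2\}\nu(w)\,dw=\int_0^1\{g(zw)-h(z)\}\{V(w)-V(w_0)\}\nu(w)\,dw.$$
The last integrand is positive on $(0,w_0)$ and nonnegative on $(w_0,w_1)$. On $(w_1,1)$, it is at least $-h(z)V\nu$. Hence
$$zh'(z)>-h(z)\bar V(w_1).$$
If $z\le\alpha$, then $\bar V(w_1)=0$. Otherwise $1/z=w_1/\alpha$, and (8) applies. ∎

**Proof of Theorem 3.** For $0\le z<a$, put $F(a,z)=h(z)/g(a-z)$. Then $p_{a,\theta}(z)=0$ if and only if $F(a,z)=\theta$. At such a point, $p'_{a,\theta}(z)$ has the sign of $\partial_zF(a,z)$.

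We will look for the smallest $a$ at which a singular root appears with $\theta$ below a ceiling $\bar\theta(a)$. The ceiling decreases just fast enough to force this first singular root to be unique.

*Step 1: the ceiling.* If $h'>0$ on $[0,\infty)$, put $z_*=\infty$ and $\bar\theta\equiv\Theta$.

Otherwise, let $z_*$ be the first positive zero of $h'$, and put $c=e^{-\kappa}h(z_*)$. Some $r\in[0,z_*)$ satisfies $g(r)\ge c$ and $g'(r)\le0$. If not, Lemma 2(3) with $\alpha=z_*$ would give $h'(z_*)>0$. Let $\alpha>0$ be the smallest such $r$, and put $k=\kappa/\alpha$. We claim that
$$h'+kh>0\qquad\text{on }[0,z_*+\alpha].\tag{9}$$
This is clear on $[0,z_*]$. Beyond $z_*$, Lemma 2(3) gives it as long as $h\ge c$. Suppose that $h$ first returned to $c$ at some $z\in(z_*,z_*+\alpha]$. Integrating $h'/h>-k$ would give $c>h(z_*)e^{-k\alpha}=c$, a contradiction. This proves (9). In this case, define
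$$\bar\theta(a)=\Theta\exp\{-k\max(a-z_*,0)\}.$$

Call a pair $(a,z)$ with $0\le z<a$ *critical* if
$$F(a,z)\le\bar\theta(a)\qquad\text{and}\qquad\partial_zF(a,z)\le0.$$
When $z_*<\infty$, the pair $(z_*+\alpha,z_*)$ is critical. Indeed, $h(z_*)/g(\alpha)\le e^\kappa=\bar\theta(z_*+\alpha)$, while $h'(z_*)=0$ and $g'(\alpha)\le0$.

*Step 2: if there is no critical pair, then (a) holds.* In this case $\bar\theta\equiv\Theta$, and $p_{a,\Theta}$ has a positive derivative at each of its zeros. It therefore has a unique zero $z(a)\in(0,a)$. By the implicit function theorem, $z(a)$ is continuous in $a$.

Suppose that $z(a)$ were bounded. Then $a-z(a)$ would take every positive value. The identity $\Theta g(a-z(a))=h(z(a))$ would give
$$\Theta\sup g\le\sup h\le\sup g.$$
This is impossible, since $\Theta>1$ and $0<\sup g<\infty$. So $z(a)$ is unbounded, which is (a).

*Step 3: the first critical pair.* Suppose now that critical pairs exist. Let $a_0$ be the infimum of their first coordinates. It is positive, because $g'$ and $h'$ are positive near zero. When $z_*<\infty$, we have $a_0\le z_*+\alpha$.

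Take critical pairs converging to some $(a_0,z_0)$. They satisfy $h(z)\le\Theta g(a-z)$, which excludes $z_0=a_0$. So $(a_0,z_0)$ is critical. Also $z_0>0$, because $\partial_zF(a_0,0)>0$. Put $\theta_0=F(a_0,z_0)\in(0,\bar\theta(a_0)]$.

For $a<a_0$, we have
$$F(a,z)\le\bar\theta(a)\quad\Longrightarrow\quad\partial_zF(a,\cdot)>0\text{ on }[0,z].\tag{10}$$
Otherwise, let $z'$ be the largest point of $[0,z]$ with $\partial_zF(a,z')\le0$. Then $F(a,z')\le F(a,z)$, so $(a,z')$ would be critical.

*Step 4: monotonicity at $a_0$.* Let $0<z<a_0$. Suppose that $F(a_0,z)<\bar\theta(a_0)$, or that $(a_0,z)$ is critical. We claim that $F(a_0,\cdot)$ is strictly increasing on $[0,z]$.

It suffices to show that $F(a,z)\le\bar\theta(a)$ for all $a$ slightly below $a_0$. By (10), the function $F(a_0,\cdot)$ is then nondecreasing on $[0,z]$. Being analytic and nonconstant, it is strictly increasing there.

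If $F(a_0,z)<\bar\theta(a_0)$, the required inequality follows by continuity. In the remaining case, $F(a_0,z)=\bar\theta(a_0)$ and $\partial_zF(a_0,z)\le0$. The latter inequality says that
$$\partial_a\log F(a_0,z)=-\frac{g'(a_0-z)}{g(a_0-z)}\ge\frac{h'(z)}{h(z)}.$$
If $a_0\le z_*$, the right side is positive, and the left derivative of $\log\bar\theta$ at $a_0$ is zero. If $a_0>z_*$, the right side exceeds $-k$ by (9), and that derivative is $-k$. In both cases, $\log F(a,z)-\log\bar\theta(a)$ vanishes at $a_0$ with a positive left derivative. It is thus negative slightly below $a_0$, which proves the claim.

*Step 5: uniqueness.* Let $z_1\ge z_0$ be the largest zero of $p_{a_0,\theta_0}$. If $\partial_zF(a_0,z_1)\le0$, then $(a_0,z_1)$ is critical and Step 4 applies to $z_1$. If $\partial_zF(a_0,z_1)>0$, Step 4 applies to all points slightly below $z_1$.

Either way, $F(a_0,\cdot)$ is strictly increasing on $[0,z_1]$. Hence $z_1=z_0$ is the only zero, and $\partial_zF(a_0,z_0)\ge0$. Since $(a_0,z_0)$ is critical, this derivative is zero. Lemma 2(2) now gives (b). ∎

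In case (b), we abbreviate $\Psi=\Psi_{a_0,\theta_0}$ and $p=p_{a_0,\theta_0}$. We write $\beta=(z,b)$ with $b\in\mathbb R^{d-1}$. The function $p$ is analytic, passes from negative to positive at $z_0$, and has $p'(z_0)=0$. So there are $c_0>0$ and an odd $j\ge3$ such that, as $z\to z_0$,
$$p(z)\sim c_0(z-z_0)^j,\qquad p'(z)\sim jc_0(z-z_0)^{j-1}.\tag{11}$$

**Proof of Corollary 4.** By (A2), $f$ is Lipschitz in $\beta$ with a square integrable Lipschitz constant. Its empirical process is therefore asymptotically equicontinuous on bounded sets (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Since $\hat\beta_n=(\hat z,\hat b)$ is a consistent root, $\sqrt n\,\Psi(\hat\beta_n)$ has a centered normal limit. Its covariance is positive definite by (A1).

The last $d-1$ coordinates of (6) give $\hat b=O_P(n^{-1/2})$. The first coordinate equals $p(\hat z)+O_P(\|\hat b\|^2)$. By (11), $\sqrt n\,c_0(\hat z-z_0)^j$ has a nondegenerate normal limit. Taking $j$-th roots gives the result. ∎

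**Proof of Theorem 5.** Given $(a,\theta)$ and $N\le n$, consider the first $N$ observations. Replace the first $\lfloor\varepsilon_\theta N\rfloor$ of them by $(\|X_i\|e_1,\,U_i+a\|X_i\|)$, and put
$$\Psi_N(\beta)=-\frac{1}{N(1-\varepsilon_\theta)\gamma}\sum_{i\le N}f(x_i,y_i;\beta).$$
By (A2) and the uniform law of large numbers, $\Psi_N\to\Psi_{a,\theta}$ in $C^1(B_R)$ in probability.

In case (a) of Theorem 3, take $N=n$, $\theta=\Theta$, and the value of $a$ given there. With probability tending to one, there is no root in $B_R$, and we are done.

In case (b), take $(a,\theta)=(a_0,\theta_0)$. We may enlarge $R$, so assume $R>z_0$.

*Step 1: tuning points.* Suppose that every $\eta(\lambda,\cdot)$ were nondecreasing. Then $g'$, $h'$ and $p'$ would be positive everywhere, contradicting (b). Together with (A1), this gives $\lambda_0$, $s_+$ and $s_-$ with
$$\partial_r\eta(\lambda_0,s_+)>0>\partial_r\eta(\lambda_0,s_-).$$
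Define
$$q_s(v)=\eta(\lambda_0,\lambda_0v+s)+\eta(\lambda_0,\lambda_0v-s).$$
This function is odd, and $q_s'(0)=2\lambda_0\partial_r\eta(\lambda_0,s)$. There is a constant $L$ with $|q_s|,|q_s'|\le L$ for all $s$. Fix a positive integer $M$ with $Mq'_{s_-}(0)<-2L$.

For a small $\delta>0$, choose integers $\ell=\ell_n$ and $N=n-2(M+1)\ell$ such that
$$\delta_n:=\frac{\ell}{N(1-\varepsilon_{\theta_0})\gamma}\to\delta.$$
Given real parameters $s$ and $\tau$, replace the last $n-N$ observations by

- $\ell$ pairs of points $(\lambda_0e_1,\ \lambda_0(z_0-\tau)\pm s_+)$, and
- $M\ell$ pairs of points $(\lambda_0e_1,\ \lambda_0z_0\pm s)$.

The total fraction replaced is at most $\bar b_d+2(M+1)\delta_n$. This is below $\varepsilon$ for small $\delta$ and large $n$. Equation (2) becomes
$$\Psi_N(z,b)+\delta_n\{q_{s_+}(z-z_0+\tau)+Mq_s(z-z_0)\}\,e_1=0.\tag{12}$$

*Step 2: reduction to one dimension.* The last $d-1$ coordinates of $\Psi$ are $h(\|\beta\|)b/\|\beta\|$. Their Jacobian in $b$ at $(z_0,0)$ is $(h(z_0)/z_0)I_{d-1}$. For $\Delta\in(0,z_0)$, put
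$$I=[z_0-\Delta,z_0+\Delta],\qquad\mathcal C=I\times\{\|b\|\le\Delta\}.$$
Fix $\Delta$ so small that:

- $\mathcal C\subset B_R$, and the Jacobian in $b$ is positive definite on $\mathcal C$;
- $q'_{s_+}>0$ on $[-2\Delta,2\Delta]$;
- the two sides of each relation in (11) agree within a factor of two on $I$.

On $B_R\setminus\mathcal C$, the norm of $\Psi$ is bounded away from zero. For small $\delta$, with probability tending to one, (12) therefore has no solution there, whatever $s$ and $\tau$ are.

The last $d-1$ equations in (12) do not involve $s$ or $\tau$. With probability tending to one, for each $z\in I$, their left side is the gradient of a strictly convex function on $\{\|b\|\le\Delta\}$ and points outward on the boundary. They thus have a unique solution $b_N(z)$ in this ball.

In the limit equations, the solution is $b\equiv0$. The implicit function theorem and $C^1$ convergence give $b_N\to0$ in $C^1(I)$. It follows that
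$$p_N(z):=e_1'\Psi_N(z,b_N(z))\to p(z)\qquad\text{in }C^1(I),\text{ in probability}.$$
The roots of (2) in $B_R$ now correspond to the zeros in $I$ of
$$P(z,s,\tau)=p_N(z)+\delta_n\{q_{s_+}(z-z_0+\tau)+Mq_s(z-z_0)\}.$$

At such a root, $\partial_zP$ is the Schur complement of the $b$-block in the symmetric Jacobian of (12). The matrix $J_n$ is that Jacobian multiplied by $N(1-\varepsilon_{\theta_0})\gamma/n\le1$. Hence
$$\partial_zP>0\quad\Longrightarrow\quad J_n\text{ is positive definite and } e_1'J_n^{-1}e_1\ge1/\partial_zP.\tag{13}$$

*Step 3: a unique root with arbitrarily small slope.* Fix $u$ with $1/j<u<1/(j-1)$, and let $I'=[z_0-\delta^u,z_0+\delta^u]$. For a sufficiently small fixed $\delta$, we have $I'\subset I$. Moreover, with probability tending to one, the following statements hold for all $s$ and all $|\tau|\le\Delta$.

(i) $\partial_zP>0$ on $I\setminus I'$. Indeed, $p'\ge c_0\delta^{u(j-1)}$ there, and this dominates $(M+1)L\delta$.

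(ii) On $I'$, we have $\partial_\tau P>0$ and $P(z,s,-\Delta)<0<P(z,s,\Delta)$. The first claim follows from $q'_{s_+}>0$. For the second, (11) and $q_s(0)=0$ give
$$P(z,s,\pm\Delta)=\pm\delta\,q_{s_+}(\Delta)+O(\delta^{uj}+\delta^{1+u})+o_P(1).$$

(iii) $\partial_zP(z,s_+,\tau)>0$ on $I$. Indeed, $p'\ge0$ there, and $q'_{s_+}$ is bounded away from zero on $[-2\Delta,2\Delta]$.

(iv) $\partial_zP(z_0,s_-,\tau)<0$. Indeed, this derivative is at most $\delta(L-2L)+o_P(1)$.

Fix a clean sample for which these statements and those of Step 2 hold. By (ii), for each $z\in I'$ and each $s$, there is a unique $\tau(z,s)\in(-\Delta,\Delta)$ with $P(z,s,\tau(z,s))=0$. This solution is continuous in $(z,s)$. Thus
$$\mu(s)=\min_{z\in I'}\,(\partial_zP)(z,s,\tau(z,s))$$
is continuous. By (iii) and (iv), $\mu(s_+)>0>\mu(s_-)$.

Given any $\zeta\in(0,\mu(s_+))$, choose $s$ with $\mu(s)=\zeta$. Let $\hat z$ attain the minimum, and put $\tau=\tau(\hat z,s)$. Then $P(\cdot,s,\tau)$ vanishes at $\hat z$ with slope $\zeta$.

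Any zero $z\in I'$ of this function has $\tau(z,s)=\tau$, so its slope is at least $\zeta$. Any zero in $I\setminus I'$ has positive slope by (i). A function on an interval with positive slope at every zero has at most one zero. So the root in $B_R$ is unique, and (13) gives $e_1'J_n^{-1}e_1\ge1/\zeta$.

*Step 4: the quantile.* We use the following theorem of Höglund (1978). Let $a_1,\dots,a_n$ have sum zero and mean square $\sigma^2>0$, and put $m'=m(1-m/n)$. The distribution function of $\sum_{i\in\mathcal S}a_i/(\sigma\sqrt{m'})$ then differs from the standard normal one by at most
$$\frac{C_0\,n^{-1}\sum_i|a_i|^3}{\sigma^3\sqrt{m'}},$$
where $C_0$ is an absolute constant.

Apply this to $a_i=v'f(x_i,y_i;\hat\beta_n)$, with $v=J_n^{-1}e_1/\|J_n^{-1}e_1\|$. These numbers sum to zero.

By (A1), $E_H(v'f)^2$ is positive. By continuity, it is bounded away from zero over unit vectors $v$ and $\beta\in B_R$. The untouched observations form a nonrandom positive fraction of the sample. The uniform law of large numbers for them gives $\sigma\ge\sigma_0$, for a constant $\sigma_0>0$.

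Every regressor has norm $\|X_i\|$ or $\lambda_0$. So (A2) bounds $n^{-1}\sum|a_i|^3$ by a constant. Both bounds hold with probability tending to one, uniformly in $s$ and $\tau$.

Let $\xi_t>0$ be the standard normal $t$-quantile. Since $m'\ge\min(m,n-m)/2$, there is an $m_0$ such that the above distribution function is less than $t$ at $\xi_t/2$ whenever $m_0\le m\le n-m_0$. For all these $m$,
$$Q_{t,n,m}\ge\tfrac12\,\xi_t\sigma_0\sqrt{1-m/n}\;\|J_n^{-1}e_1\|\ge\frac{\xi_t\sigma_0}{2\zeta\sqrt n}.$$
For the fixed $n$ and clean sample, $\zeta$ can be taken arbitrarily small. ∎

**Proof of Theorem 6.** Let $\varepsilon<\underline b_d$, and put $w=\sqrt{\log d/(d-1)}<1$. For a unit vector $v$, define
$$D_i(v)=-v'f(X_i,U_i;Rv)=\tanh(RX_i'v-U_i)\,\frac{X_i'v}{\|X_i\|}.$$
Its distribution does not depend on $v$. As $R\to\infty$,
$$E\min(D_i(v),w)\to E\min(W,w)\ge\gamma\int_0^w\nu\ge\gamma(1-d^{-1/2})>\varepsilon(1+w).$$
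Fix $R$ so that the expectation on the left exceeds $\varepsilon(1+w)$. Since $\|f\|\le1$, every sample in $\mathcal Z_n(\varepsilon)$ satisfies
$$-\frac1n\sum_iv'f(x_i,y_i;Rv)\ge\frac1n\sum_i\min(D_i(v),w)-\varepsilon w-\varepsilon.$$
By the uniform law of large numbers, the right side is positive for all $v$, with probability tending to one.

The function $-\sum_if$ is the gradient of the convex function
$$\sum_{x_i\ne0}\frac{\log\cosh(y_i-x_i'\beta)}{\|x_i\|}.$$
For large $n$, this function is strictly convex, because the retained regressors span $\mathbb R^d$ almost surely. Its gradient points outward on the boundary of $B_R$. So (2) has a unique root, and that root lies in $B_R$.

Each observation contributes a positive semidefinite matrix to $J_n$. The total contribution of the retained observations is positive definite and continuous in $\beta\in B_R$. There are finitely many possible retained sets. Hence $\|J_n^{-1}\|$ is bounded on $\mathcal Z_n(\varepsilon)$, and so is $|Q_{t,n,m}|\le\sqrt m\,\|J_n^{-1}\|$. ∎

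**Proof of Corollary 7.** Combine Theorems 5 and 6 with $\gamma_d=\sqrt{2/(\pi d)}\,(1+O(1/d))$, which follows from Stirling's formula. ∎

**Proof of Corollary 8.** We use additional outliers to hold the scale at one. Choose $\bar b_d<\varepsilon_1<\varepsilon_2<\varepsilon/2$. Choose $n_1$ such that $n-n_1$ is even and $(n-n_1)/n_1\to\varepsilon_2$. Corrupt the first $n_1$ observations as in the proof of Theorem 5, with fraction $\varepsilon_1$. The replaced indices are nonrandom. Put
$$A=\inf_\beta\frac1{n_1}\sum_{i\le n_1}\rho_0(y_i-x_i'\beta).$$

We have $E\rho_0(U-X'\beta)\ge1/2$, with equality at $\beta=0$. The functions $\rho_0(y-x'\beta)$ obey a uniform law of large numbers over $\beta\in\mathbb R^d$, since they are bounded and their sublevel sets are slabs. As $0\le\rho_0\le1$, we get
$$|A-1/2|\le\varepsilon_1/2+o_P(1),$$
uniformly over the values of the outliers.

Put $c_1=(1-\varepsilon_1/\varepsilon_2)/4$. With probability tending to one, there are $y_+$ and $y_-$ with
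$$\rho_0(y_\pm)=\frac12-\frac{n_1}{n-n_1}\Big(A-\frac12\Big)\pm c_1\in(0,1).$$
Replace half of the remaining observations by $(0,y_+)$ and half by $(0,y_-)$. The resulting sample lies in $\mathcal Z_n(\varepsilon)$ and satisfies
$$\inf_\beta\frac1n\sum_i\rho_0(y_i-x_i'\beta)=\frac12.$$
The infimum is attained, because the lower limit of the average as $\|\beta\|\to\infty$ is at least $1-\varepsilon-d/n>1/2$. The points $(0,y_\pm)$ make the average in the scale equation strictly decreasing in $\sigma$ near one. Hence $\hat\sigma_n=1$.

Points with $x=0$ do not enter (2). The roots are therefore those of the first $n_1$ observations, and $J_n=(n_1/n)J_{n_1}$.

It remains to repeat Step 4 of the proof of Theorem 5. Write $f_i=f(x_i,y_i;\hat\beta_n)$. The summands are now a multiple, at least $\|J_n^{-1}e_1\|$, of
$$a_i=v'f_i+v_0\chi_i,\qquad\|v\|^2+v_0^2=1.$$
These numbers sum to zero and have bounded third absolute moment. The points $(0,y_\pm)$ show that their root mean square is at least $c_1|v_0|\sqrt{1-n_1/n}$. By the triangle inequality, it is also at least $\sigma_0\sqrt{n_1/n}\,\|v\|-|v_0|/2$. The larger of these two bounds is bounded away from zero, so Step 4 applies. ∎

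**Proof of Proposition 9.** Let $\rho(r)=1-\max(1-r^2,0)^3$. For $c>0$, consider the loss
$$\min(1,c/\|x\|)\,\rho((y-x'\beta)/c).$$
Its score is $\eta(\lambda,r)=\min(\lambda/c,1)\rho'(r/c)$, which is bounded and satisfies (A1)–(A2).

Put $a_i=\min(1,c/\|X_i\|)\{1-\rho(U_i/c)\}$ for a retained observation, and $a_i=-1$ for a replaced one. The mean of the first expression tends to one as $c\to\infty$. A replacement changes $a_i$ by at most two. Since $2\varepsilon<1$, we can fix $c$ and $\delta>0$ such that, with probability tending to one, $n^{-1}\sum a_i\ge2\delta$ throughout $\mathcal Z_n(\varepsilon)$.

Let $L_{\mathcal S}$ be the total loss over an index set $\mathcal S$. Let $N(\beta)=\#\{i\le n:|U_i-X_i'\beta|<c\}$. Then
$$L_{\mathcal S}(\beta)-L_{\mathcal S}(0)\ge\sum_{i\in\mathcal S}a_i-N(\beta).\tag{14}$$
For large $R$, the uniform law of large numbers for slabs gives $N(\beta)\le\delta n$ outside $B_R$, with probability tending to one. By (14), every full-sample minimizer then lies in $B_R$.

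Almost surely, any $d$ clean regressors are linearly independent. So there is a finite $R_n$, depending only on the clean sample, such that $N(\beta)<d$ outside $B_{R_n}$.

By Chebyshev's inequality, a random block has $\sum_{\mathcal S}a_i\ge\delta m$ with probability at least $1-1/(m\delta^2)$. For large $m$, this probability exceeds $t$, and $\delta m\ge d$. By (14), the estimate on such a block lies in $B_{R_n}$. The classical subsampling quantile is thus at most $\sqrt m\,(R_n+R)$ in absolute value. ∎
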